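\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\key}{\mathrm{key}}

\title{\bf Multi-sender decoupling by shuffling and the block-error cost of distributed quantum compression}
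\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $k$ non-communicating senders who hold the parts $A=A_1\ldots A_k$ of many copies of a state $\rho^{AR}$ and must decouple from $R$ by discarding qubits. Independent Haar unitaries also destroy the correlations among the senders, and pay for doing so. We prove decoupling theorems that avoid this payment, with vanishing trace distance on the whole block. Without any shared resource, each sender need only discard half the R\'enyi $2$-mutual information between $A$ and $R$. Hence a source supported on a $D$-dimensional subspace can be compressed to $\log D$ qubits per sender, however large the shares are. We exhibit subspaces for which the sum rate $k\log D$ is optimal up to $O_k(\log\log D)$. If the senders have a secret key of vanishing rate, or the source has a private common part, the von Neumann mutual information suffices, and we obtain a regularised entropic formula for the entire rate region. With such a key, the optimal two-sender sum rate is $(2-o(1))H(A)$ near every pure state of full Schmidt rank. Finally, we give a single-letter sufficient condition for positive mutual independence. It disproves a conjecture of Horodecki, Oppenheim and Winter and shows that mutual independence can be superactivated.
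\end{abstract}

\section{Introduction}

Decoupling turns a problem of transmitting quantum information into one of hiding it. Once everything that the receiver does not get is nearly independent of the reference system, Uhlmann's theorem supplies a decoder. For a single sender, a Haar random unitary on the typical subspace does this at the optimal cost of $\frac12I(A:R)$ qubits per copy \cite{mother,Dupuis}.

Chakraborty, Nema and Sen \cite{CNS} proved a decoupling theorem for several senders who apply independent Haar unitaries, and used it to decode the quantum multiple access channel. Their asymptotic analysis needed the simultaneous smoothing conjecture. That conjecture has since been bypassed \cite{CGB,CW,Sen} and then disproved \cite{Collins}. The performance of independent Haar unitaries is therefore well understood. In this paper we ask how well the \emph{best} local encoders can do.

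This is the distributed quantum compression problem \cite{Ahn,mother,AHS}. Alice$_1,\ldots,$ Alice$_k$ hold many copies of a source $\psi^{A}$, purified by $R$. Alice$_i$ sends $Q_i$ qubits per copy to Charlie, who must reproduce the purification. Independent Haar unitaries achieve the sum rate
\begin{equation}\label{eq:haar}
\frac12\Big[\sum_iH(A_i)+H(A)\Big],
\end{equation}
and the outer bound of \cite{mother,AHS} lies below this by the squashed entanglement. For entangled sources the ratio of the two is unbounded. Horodecki, Oppenheim and Winter \cite{HOW} showed that, when each sender shares free entanglement with Charlie, the best saving over \eqref{eq:haar} equals an operationally defined quantity, the \emph{mutual independence}. They found savings for specially structured sources, and conjectured that there are none outside a set of measure zero.

Our main contribution is a pair of decoupling theorems whose rates involve only the correlation between $A$ as a whole and $R$. In both, the error is the trace distance on the entire block.
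\begin{itemize}
\item For every state $\rho^{AR}$, and with no assistance, the rate $\frac12\tilde I_2(A:R)$ per sender suffices (Theorem~\ref{thm:renyi}). Here $\tilde I_2$ is a sandwiched R\'enyi $2$-mutual information with fixed marginals. For a pure state the rate is $\log\operatorname{rank}\psi^A$.
\item If the senders share a secret key of vanishing rate, then $\frac12I(A:R)$ per sender suffices (Theorem~\ref{thm:vn}). For a pure state this is $H(A)$. No key is needed if the source has a \emph{private common part}, that is, a variable which every sender can measure and which $R$ does not determine.
\end{itemize}

Under either hypothesis of the second theorem, we obtain a regularised entropic formula for the whole rate region (Theorem~\ref{thm:region}). We then prove outer bounds that meet the new inner bounds (Theorem~\ref{thm:tight}). Distributing a source that is maximally mixed on a subspace over $k$ unassisted senders multiplies its compression cost by at most $k$, and no smaller factor works for all such sources. With a key of vanishing rate, the same holds for arbitrary sources. For two senders the factor $2$ is then approached near every pure state of full Schmidt rank. By comparison, the squashed entanglement bound on the two-sender sum rate never exceeds $\frac32H(A)$, because $E_{\rm sq}\ge\frac12[H(A_1)+H(A_2)]-H(A)$ \cite{ChW}.

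The encoders are built from permutations of the copies. If all senders twirl independently over the same group, the result is a degraded version of a twirl by one common secret group element. This use of closure under a group operation is in the spirit of K\"orner and Marton \cite{KM}. That random permutations decouple is the idea of the convex split lemma \cite{ADJ}, and Harrow and Leung \cite{HL} used permutations of entangled copies to implement a nonlocal measurement cheaply. Our second moment formula is the operator version of one known from the classical broken sample problem \cite{BH,JWX,PH}.

A shuffle alone does not give vanishing error, since it preserves the fluctuations of the joint type, and these are correlated with $R$. Most of our work goes into masking them by \emph{independent local} perturbations. Masking types is related to Lami's blurring \cite{Lami} and to the shuffle model of differential privacy \cite{BBGN}. Our main outer bound starts from the cut used in source coding with a helper \cite{AK}.

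Our results have two limitations. We do not reach the von Neumann rate for all sources without a key, and the formula for the rate region is not single-letter.

\subsection{Organisation of the Paper}
\begin{itemize}
\item Section~\ref{sec:prelim} collects notation and standard facts.
\item Section~\ref{sec:task} defines the rate regions and makes some reductions.
\item Section~\ref{sec:dec} proves the two decoupling theorems.
\item Section~\ref{sec:region} contains the rate region formula and the outer bounds.
\item Section~\ref{sec:ind} treats mutual independence, and Section~\ref{sec:end} lists open problems.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
All systems are finite dimensional, logarithms are to base two, and $h$ is the binary entropy. We write $A=A_1\ldots A_k$, and $A_{-i}$ for $A$ with $A_i$ left out. The same conventions apply to $W$ and $C$. The reference is restricted to the support of its state. The falling factorial is $(M)_j=M(M-1)\cdots(M-j+1)$.

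The \emph{joint shuffle} $\cT_N$ applies a uniformly random permutation to $N$ isomorphic registers on the senders' side. All senders use the same permutation, and the reference is untouched.

\subsection{Entropic Quantities}
For a state $\sigma$, the Hermitian operators on its support form a real Hilbert space with
\[
\langle Y,Z\rangle_\sigma=\Tr[\sigma^{-1/2}Y\sigma^{-1/2}Z],\qquad \norm Z_\sigma^2=\langle Z,Z\rangle_\sigma .
\]
We call $\sigma$ the \emph{weight}, and omit it when it is clear. Since $\langle\sigma,Z\rangle_\sigma=\Tr Z$, the weight is a unit vector orthogonal to all traceless operators. A product weight $\sigma^W\otimes\zeta^R$ gives the tensor product of the two Hilbert spaces. The \emph{Schmidt coefficients} of an operator $Z^{WR}$ always refer to this tensor product.

\begin{definition}
The R\'enyi $2$-mutual information of $\rho^{AR}$ is $\tilde I_2(A:R)_\rho=\log\norm{\rho^{AR}}^2_{\rho^A\otimes\rho^R}$.
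\end{definition}

\subsection{Useful Facts}

\begin{fact}\label{f:norm}
Let $\sigma,\sigma'$ be states and let $\Lambda$ be a channel.
\begin{enumerate}
\item $\norm Z_1\le\norm Z_\sigma$ and $\norm{\Lambda(Z)}_{\Lambda(\sigma)}\le\norm Z_\sigma$ {\rm\cite{Temme}}.
\item If $\sigma'\ge c\sigma$, then $\norm Z_{\sigma'}\le c^{-1/2}\norm Z_\sigma$.
\item If $0\le Z\le Z'$, then $\norm Z_\sigma\le\norm{Z'}_\sigma$. If $0\le Z\le c\sigma$, then $\norm Z_\sigma^2\le c\Tr Z$.
\end{enumerate}
\end{fact}

A pure state $\sum_i\sqrt{\lambda_i}\ket{ii}$ of Schmidt rank $D$ has density operator $\sum_{i,j}e_{ij}\otimes e_{ij}$, where $e_{ij}=(\lambda_i\lambda_j)^{1/4}\ket i\langle j|$. With its marginals as weights, it thus has $D^2$ Schmidt coefficients, all equal to one, and $\tilde I_2=2\log D$. Every state is obtained from a pure state by a channel on one side. By Fact~\ref{f:norm}, \emph{the Schmidt coefficients of a state, with its marginals as weights, are at most one}.

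\begin{fact}[Asymptotic equipartition \cite{Tom}]\label{f:aep}
If $c>D(\rho\|\sigma)$, there are operators $0\le\tilde\rho_n\le2^{cn}\sigma^{\otimes n}$ of trace at most one with $\norm{\rho^{\otimes n}-\tilde\rho_n}_1\to0$.
\end{fact}

\begin{fact}[Continuity \cite{Winter}]\label{f:afw}
If $\norm{\tau^{WR}-\sigma^W\otimes\tau^R}_1\le\epsilon$ for a state $\sigma^W$, then $I(W:R)_\tau\le\epsilon\log|R|+2$.
\end{fact}

\begin{fact}[The Schur channel]\label{f:schur}
On any space $X^{\otimes N}$ there is a channel $\cS_N$ with at most $(2N)^{N/2}$ Kraus operators whose output is unchanged when the $N$ inputs are permuted.
\end{fact}

To see this, decompose $X^{\otimes N}=\bigoplus_\lambda U_\lambda\otimes V_\lambda$, where the $V_\lambda$ are the irreducible representations of the symmetric group. Measure $\lambda$ and trace out $V_\lambda$. There are at most $2^N$ partitions $\lambda$ and $\sum_\lambda|V_\lambda|^2=N!$, so $\sum_\lambda|V_\lambda|\le\sqrt{2^NN!}$.

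\section{Distributed Compression using Multi-Sender Decoupling}\label{sec:task}

A \emph{local map of rates} $(Q_i)$ on $n$ copies is a product $\mathcal E=\bigotimes_i\mathcal E_i$ of channels $A_i^n\to W_i$, where $\mathcal E_i$ has at most $2^{nQ_i}$ Kraus operators. Its \emph{error} is
\[
\min_{\sigma^W}\norm{\mathcal E\big((\rho^{AR})^{\otimes n}\big)-\sigma^W\otimes(\rho^R)^{\otimes n}}_1,
\]
where the minimum is over states.

\begin{definition}
The region $\cQ(\rho)$ consists of those $(Q_i)$ such that, for every $\epsilon>0$ and all large $n$, some local map of rates $(Q_i+\epsilon)$ has error at most $\epsilon$. The region $\cQ_\key(\rho)$ is defined likewise, except that we allow a uniform mixture of $2^\kappa$ such maps, for an integer $\kappa\le\epsilon n$. The least values of $\sum_iQ_i$ on these closed sets are denoted by $Q_\Sigma$ and $Q_\Sigma^\key$.
\end{definition}

Let Charlie hold a system purifying $\rho^{AR}$. This side information is trivial in the usual problem, where $\rho^{AR}$ is pure. Alice$_i$ applies a Stinespring isometry $A_i^n\to C_iW_i$ of $\mathcal E_i$ and sends $C_i$, whose dimension is the number of Kraus operators. By Uhlmann's theorem, Charlie can reproduce the purification of $R^n$ with fidelity tending to one exactly when the error tends to zero. Thus $\cQ$ is the unassisted rate region of \cite{mother,AHS}.

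In $\cQ_\key$ the senders choose their map using a common secret key. For instance, they may use $\kappa$ shared GHZ states as controls and then send these to Charlie as well.

\begin{lemma}\label{lem:compose}
Let isometries $A_i^m\to C_iW_i$ act on $\rho^{\otimes m}$, and let $\tau$ be the resulting state on $WR^m$. If $(Q_i)\in\cQ(\tau)$, then $\big((H(C_i)+Q_i)/m\big)\in\cQ(\rho)$. The same holds for $\cQ_\key$.
\end{lemma}
\begin{proof}
Apply the isometries to $n$ blocks and Schumacher compress each $C_i^n$ isometrically. The compressed register has rate arbitrarily close to $H(C_i)$ and is traced out. The remainder is within $o(1)$ of a fixed pure state and stays in the output. Now apply the maps for $\tau^{\otimes n}$. Numbers of Kraus operators multiply under composition. Fewer than $m$ leftover copies can be traced out at no cost in rate.
\end{proof}

We say that $\rho$ has a \emph{private common part} if there are projective measurements on $A_1,\ldots,A_k$ which give the same outcome $X$ with probability one, and $H(X|R)>0$. An example is the purification of any entangled maximally correlated state $\sum_{x,y}a_{xy}\ket{x\ldots x}\langle y\ldots y|$.

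\begin{lemma}\label{lem:common}
If $\rho$ has a private common part, then $\cQ(\rho)=\cQ_\key(\rho)$.
\end{lemma}
\begin{proof}
Set aside $\beta n$ copies and measure $X$ on each. By privacy amplification \cite{Renner}, a fixed hash of the outcomes is a common key of $\lfloor\beta nH(X|R)/2\rfloor$ bits that is within $o(1)$ of being uniform and independent of the reference. Use it to run a keyed protocol on the other copies, and trace out the copies set aside. This adds at most $\beta\log|A_i|$ to the rates. Let $\beta\to0$.
\end{proof}

Call $\rho$ \emph{regular} if $\rho^{AR}\ge\nu\,\I^A\otimes\rho^R$ for some $\nu\in(0,1/2]$. If each sender depolarises her system with probability $\eta$, any state becomes regular. Neither $I(A:R)$ nor $\tilde I_2(A:R)$ increases, and the entropies $H(C_i)$ of the environments tend to zero with $\eta$. By Lemma~\ref{lem:compose}, \emph{it suffices to prove our decoupling theorems for regular states}.

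For a regular state, put $\omega=\rho^A\otimes\rho^R$ and $\Delta=\rho-\omega$. We shall use three observations.
\begin{itemize}
\item[(R1)] For $1<r\le1/(1-\nu)$, the operator $\rho_r=\omega+r\Delta$ is a state with the marginals of $\rho$. Hence the Schmidt coefficients of $\Delta$ are at most $1/r$.
\item[(R2)] Every state $\xi^{AR}$ with $\xi^R=\rho^R$ satisfies $\xi\le|A|\,\I\otimes\rho^R$. Hence $\xi\le\Gamma\rho$ and $\xi\le\Gamma\omega$, where $\Gamma=|A|/\nu$.
\item[(R3)] Fix a basis $\{\phi_b\}$ of the Hermitian operators on $A$ consisting of $|A|^2$ pure product states, and write $\Delta=\sum_b\phi_b\otimes y_b$. Both partial traces of $\Delta$ vanish, so $\Tr y_b=0$ and $\sum_by_b=0$.
\end{itemize}

\section{The Multi-Sender Decoupling Theorems}\label{sec:dec}

\subsection{A Warm-Up: One Shuffle}

Suppose every sender applies the Schur channel to her shares of $N$ blocks. By Fact~\ref{f:schur},
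\begin{equation}\label{eq:factor}
\cS_N\otimes\cdots\otimes\cS_N=(\cS_N\otimes\cdots\otimes\cS_N)\circ\cT_N .
\end{equation}
So this local map decouples at least as well as the joint shuffle, although it uses no shared randomness. For blocks of $\ell$ copies, its rate is at most $\log(2N)/(2\ell)$ per sender. The next two lemmas bound the correlation that survives.

\begin{lemma}\label{lem:moment}
Let $Z^{WR}$ be Hermitian, with Schmidt coefficients $t_j$ for a given product weight. Then $\norm{\cT_m(Z^{\otimes m})}^2$ is the coefficient of $z^m$ in $\prod_j(1-zt_j^2)^{-1}$. If all $t_j\le1$ and $\sum_jt_j^2\le m$, it is at most $4^m$.
\end{lemma}
\begin{proof}
Write $Z=\sum_jt_jv_j\otimes w_j$ with orthonormal $v_j$ and orthonormal $w_j$. The shuffle acts on the first side as the orthogonal projection onto symmetric tensors. The squared norm of the projection of $v_{j_1}\otimes\cdots\otimes v_{j_m}$ is the reciprocal of the number of distinct rearrangements of $(j_1,\ldots,j_m)$. So each multiset of indices contributes $t_{j_1}^2\cdots t_{j_m}^2$ exactly once. For the last claim, take $z=1/2$ and use $(1-x/2)^{-1}\le2^x$ on $[0,1]$.
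\end{proof}

\begin{lemma}\label{lem:weak}
Fix $\epsilon>0$ and let $N=\lceil2^{\ell(I(A:R)_\rho+\epsilon)}\rceil$. Let $\tau$ be obtained by jointly shuffling $N$ blocks of $\ell$ copies of $\rho$. Then $I(A^{\ell N}:R^{\ell N})_\tau=o(\ell N)$ as $\ell\to\infty$.
\end{lemma}
\begin{proof}
Write $\chi^{\mathsf{AR}}=\rho^{\otimes\ell}$ for one block. The references $\mathsf R_j$ are independent, so
\[
I(\mathsf A^N:\mathsf R^N)_\tau=\sum_jI(\mathsf A^N\mathsf R_{>j}:\mathsf R_j)_\tau .
\]
Shuffling the first $j$ blocks beforehand does not change $\tau$. By data processing, the $j$th term is at most $I(\mathsf A^j:\mathsf R)$ in the convex split state
\[
\xi_j=\frac1j\sum_{s\le j}\chi^{\mathsf A_s\mathsf R}\otimes(\chi^{\mathsf A})^{\otimes(j-1)} .
\]
Fact~\ref{f:aep} gives $\tilde\chi\le N_0\,\chi^{\mathsf A}\otimes\chi^{\mathsf R}$ within $o(1)$ of $\chi$, where $N_0=2^{\ell(I(A:R)+\epsilon/2)}$. The operator $Z=\tilde\chi-\chi^{\mathsf A}\otimes\tilde\chi^{\mathsf R}$ is an orthogonal projection of $\tilde\chi$, so $\norm Z^2\le N_0$. Since $\Tr_{\mathsf A}Z=0$, its $j$ placements are mutually orthogonal. Therefore
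\[
\norm{\xi_j-(\chi^{\mathsf A})^{\otimes j}\otimes\chi^{\mathsf R}}_1\le2\norm{\chi-\tilde\chi}_1+\sqrt{N_0/j}.
\]
By Fact~\ref{f:afw}, the terms with $j\ge\sqrt{N_0N}$ are uniformly $o(\ell)$. The other $o(N)$ terms are each at most $2\ell\log|R|$.
\end{proof}

\subsection{Masking the Collective Fluctuations}

We now let the shuffled blocks depend on a hidden random parameter. The next lemma says that this masks every correlation with the reference that lies along a direction in which the parameter moves the senders' state. Its constants do not depend on any dimension.

\begin{lemma}\label{lem:mask}
For every $\mu\in(0,1)$ there is $B_0$ such that the following holds for all $B\ge B_0$ and $0<\epsilon\le1/4$. Let $\tau_\theta^{WR}$, $\theta\in[0,1]^K$, be an affine family of states with marginals $\sigma_\theta^W>0$ and $\zeta^R>0$, where $\zeta$ does not depend on $\theta$. Put $X_a=\partial_a\sigma_\theta$, and suppose that
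\[
\Delta_\theta:=\tau_\theta-\sigma_\theta\otimes\zeta=\sum_{a=1}^KX_a\otimes Y_a+E_\theta
\]
for constant traceless Hermitian operators $Y_a$. Assume that for all $\theta$ and $a$, with weights $\sigma_\theta$ and $\zeta$:
\begin{enumerate}
\item $\norm{\Delta_\theta}\le B$, and the Schmidt coefficients of $\Delta_\theta$ are at most $\mu$;
\item $\sum_a\norm{Y_a}\le B$;
\item $\norm{E_\theta}\le\epsilon$ and $\norm{\partial_aE_\theta}\le\epsilon$.
\end{enumerate}
Then there is a product probability density $p$ on $[0,1]^K$ such that, for all integers $M\ge B^{10}$,
\[
\norm{\int p(\theta)\Big[\cT_M(\tau_\theta^{\otimes M})-\sigma_\theta^{\otimes M}\otimes\zeta^{\otimes M}\Big]d\theta}_1\le2\epsilon+\frac{41}B .
\]
\end{lemma}

\begin{proof}
Let $e\le m\le M$. Let $Z$ be a Hermitian operator on $W^eR^m$ whose partial trace over any one of its $e+m$ registers vanishes. We define $\cJ_\theta(Z)$ as follows. Append $M-e$ copies of $\sigma_\theta$ and shuffle the $W$ registers. Then sum over all $m$-subsets of $[M]$, placing the $R$ registers of $Z$ in order on the subset and $\zeta$ elsewhere.

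Different subsets of $R$ positions give orthogonal terms. The shuffle is an average over $e$-subsets of $W$ positions, and these give orthogonal terms too. Hence
\begin{equation}\label{eq:J}
\norm{\cJ_\theta(Z)}^2=\binom Mm\binom Me^{-1}\norm{\cT_e(Z)}^2 .
\end{equation}
Expanding the tensor power shows that the bracket in the statement equals $\sum_{m=1}^M\cJ_\theta(\Delta_\theta^{\otimes m})$, an orthogonal sum. Put $m_0=\lceil B^3\rceil$.

\medskip\noindent\textbf{Bounding the terms with $m>m_0$.}
Let $t_j$ be the Schmidt coefficients of $\Delta_\theta$. By Fact~\ref{f:norm}, equation \eqref{eq:J} with $e=m$, and Lemma~\ref{lem:moment} at $z=1/\mu$,
\[
\Big\|\sum_{m>m_0}\cJ_\theta(\Delta_\theta^{\otimes m})\Big\|_1^2\le\mu^{m_0}\prod_j(1-t_j^2/\mu)^{-1}\le\mu^{m_0}\exp\Big(\frac{B^2}{\mu(1-\mu)}\Big).
\]
This is at most $B^{-2}$ if $B_0$ is large enough.

\medskip\noindent\textbf{Bounding the terms with $m\le m_0$.}
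Let $q$ be the $(m_0+2)$-fold convolution of the uniform density on $[0,1/(m_0+2)]$. It is supported on $[0,1]$, is $C^{m_0}$ on the real line, and satisfies $\int|q^{(j)}|\le(2m_0+4)^j$ for $j\le m_0$. Take $p(\theta)=\prod_aq(\theta_a)$.

Expand $\Delta_\theta^{\otimes m}$ using the decomposition in the statement. A term is specified by $j$ of the $m$ positions and labels $\mathbf a=(a_1,\ldots,a_j)$ for them. The other $e=m-j$ positions carry $E_\theta$. Let $X_{\mathbf a}$ and $Y_{\mathbf a}$ be the corresponding tensor products, let $\partial_{\mathbf a}=\partial_{a_1}\cdots\partial_{a_j}$, and put $Z_\theta=Y_{\mathbf a}\otimes E_\theta^{\otimes e}$. The $X_a$ and $Y_a$ are traceless, so both partial traces of $E_\theta$ vanish. Thus \eqref{eq:J} applies to $Z_\theta$ and to its derivatives.

Since $\sigma_\theta$ is affine, $\partial_{\mathbf a}$ acts on $\sigma_\theta^{\otimes(M-e)}$ by inserting $X_{a_1},\ldots,X_{a_j}$ at distinct positions. All $(M-e)_j$ choices of positions agree after the shuffle, so
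\[
\cJ_\theta(X_{\mathbf a}\otimes Z_\theta)=\frac{(\partial_{\mathbf a}\cJ_\theta)(Z_\theta)}{(M-e)_j}.
\]
Integration by parts produces no boundary terms and gives
\begin{equation}\label{eq:parts}
\int p\,\cJ_\theta(X_{\mathbf a}\otimes Z_\theta)\,d\theta=\frac{(-1)^j}{(M-e)_j}\int\cJ_\theta\big(\partial_{\mathbf a}[pZ_\theta]\big)\,d\theta .
\end{equation}
Each derivative falls on $p$ or on one of the $e$ affine factors $E_\theta$. Using the weight at $\theta$ inside the integral, we get
\[
\int\norm{\partial_{\mathbf a}[pZ_\theta]}\,d\theta\le\norm{Y_{\mathbf a}}\,\epsilon^e(2m_0+4+e)^j\le\norm{Y_{\mathbf a}}\,\epsilon^e(7m_0)^j .
\]
Moreover, $\binom Mm/\binom Me\le(M-e)_j$ and $(M-e)_j\ge(M/2)^j$. By \eqref{eq:J} and Fact~\ref{f:norm}, the trace norm of \eqref{eq:parts} is at most $\norm{Y_{\mathbf a}}\epsilon^e(7m_0\sqrt{2/M})^j$. Summing over labels and positions,
\[
\norm{\int p\,\cJ_\theta(\Delta_\theta^{\otimes m})\,d\theta}_1\le\big(\epsilon+7m_0B\sqrt{2/M}\big)^m\le(\epsilon+20/B)^m .
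\]
For $B\ge80$ the sum over $m\ge1$ is at most $2\epsilon+40/B$. The terms with $m>m_0$ add at most $1/B$.
\end{proof}

\subsection{The Theorem without Assistance}

\begin{theorem}\label{thm:renyi}
For every state $\rho^{A_1\ldots A_kR}$, the tuple with $Q_i=\frac12\tilde I_2(A:R)_\rho$ for all $i$ lies in $\cQ(\rho)$. In particular, if $\rho^{AR}$ is pure, then $\log\operatorname{rank}\rho^A$ qubits per sender suffice.
\end{theorem}

The proof uses two shuffles. After the first, essentially all the surviving correlation comes from terms that involve only a small fraction of the copies. The senders can move their state along these directions by independent local replacements. The second shuffle then removes the correlation by Lemma~\ref{lem:mask}.

\begin{proof}
Assume that $\rho$ is regular, and fix $\delta\in(0,1/4)$. Constants in $O(\cdot)$ depend only on $\rho$ and $k$.

\medskip\noindent\textbf{Step 1: The first shuffle.}
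Choose $r\in(1,2]$ as in (R1), so close to one that $\log\norm{\rho_r}_\omega^2\le\tilde I_2(A:R)+\delta$. Choose $\ell$ with $2/\ell\le\delta\log r$, and put $N=\lceil\norm{\rho_r}_\omega^{2\ell}\rceil$.

A \emph{batch} consists of $N$ blocks of $\ell$ copies. A \emph{superblock} consists of $s$ copies, where $s$ is a large multiple of $\ell N$. Let $\Lambda$ apply $\cT_N$ to each batch of a superblock. It fixes $\sigma=(\rho^A)^{\otimes s}$. With the weight $\omega^{\otimes s}$, Lemma~\ref{lem:moment} gives $\norm{\Lambda(\rho_r^{\otimes s})}^2\le4^{s/\ell}$.

For $S\subseteq[s]$ let $\Delta_S=\Delta^{\otimes S}\otimes\omega^{\otimes S^c}$, so that $\rho_r^{\otimes s}=\sum_Sr^{|S|}\Delta_S$. The reference parts of the $\Delta_S$ lie in mutually orthogonal subspaces, and $\Lambda$ does not act on the reference. Hence $\sum_Sr^{2|S|}\norm{\Lambda(\Delta_S)}^2\le4^{s/\ell}$, which implies
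\begin{equation}\label{eq:high}
\norm{\Lambda(\rho^{\otimes s})}\le2^{s/\ell},\qquad\Big\|\sum_{|S|>\delta s}\Lambda(\Delta_S)\Big\|\le2^{s/\ell}r^{-\delta s}\le2^{-s/\ell}.
\end{equation}
The Schmidt coefficients of $\rho^{\otimes s}-\omega^{\otimes s}$ are nonempty products of those of $\Delta$, and $\Lambda$ is a contraction. So the Schmidt coefficients of $\Delta_*=\Lambda(\rho^{\otimes s})-\omega^{\otimes s}$ are at most $1/r$.

\medskip\noindent\textbf{Step 2: Local perturbations.}
A \emph{label} is a triple $a=(S,\mathbf b,J)$. Here $1\le|S|\le\delta s$, the list $\mathbf b$ assigns a product state from (R3) to each position of $S$, and $J\subseteq[k]$ is nonempty. The \emph{owner} of the label is the sender $\min J$. The number of labels is
\[
K\le2^{k+h(\delta)s}|A|^{2\delta s}=2^{O(h(\delta)s)} .
\]
Given $(S,\mathbf b)$, let $\cR_i$ replace the systems of Alice$_i$ in $S$ by her shares of the listed states. Put $\cL_i=\cR_i-\id$ and $\cL_J=\prod_{i\in J}\cL_i$. Let $u=\Gamma^{-\delta s}4^{-s/\ell}$. For $t\in[0,1]$ and a label $a$ with owner $i$, define
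\[
\cP_{a,t}=(\id+ut\cL_i)\prod_{j\in J\setminus\{i\}}(\id+u\cL_j),\qquad\cD_a=\partial_t\cP_{a,t}=\sum_{J':\,i\in J'\subseteq J}u^{|J'|}\cL_{J'} .
\]
Each $\cP_{a,t}$ is a product of local channels. By inclusion--exclusion,
\[
u^{|J|}\cL_J=\sum_{J':\,\min J\in J'\subseteq J}(-1)^{|J\setminus J'|}\cD_{(S,\mathbf b,J')} .
\]
It follows that
\[
\prod_i\cR_i-\id=\sum_{J\ne\emptyset}\cL_J=\sum_{J\neq\emptyset}c_J\cD_{(S,\mathbf b,J)},\qquad|c_J|\le2^ku^{-k}.
\]
Let $y_{S,\mathbf b}=\bigotimes_{j\in S}y_{b_j}\otimes(\rho^R)^{\otimes S^c}$. By (R3) these operators are traceless and their sum over $\mathbf b$ is zero. Thus, for $1\le|S|\le\delta s$,
\begin{equation}\label{eq:low}
\Delta_S=\sum_{\mathbf b}\Big(\prod_i\cR_i-\id\Big)(\sigma)\otimes y_{S,\mathbf b}=\sum_{\mathbf b,J}c_J\cD_{(S,\mathbf b,J)}(\sigma)\otimes y_{S,\mathbf b}.
\end{equation}

By (R2), any product of the $\cR_i$ maps $\rho^{\otimes s}$ to a state that is at most $\Gamma^{\delta s}\rho^{\otimes s}$. Fact~\ref{f:norm} and \eqref{eq:high} then give $\norm{\Lambda\cL_J(\rho^{\otimes s})}\le2^k\Gamma^{\delta s}2^{s/\ell}$. Consequently,
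\begin{equation}\label{eq:small}
\norm{\Lambda\cP_{a,t}(\rho^{\otimes s})-\Lambda(\rho^{\otimes s})}\le\epsilon_s:=4^k2^{-s/\ell}.
\end{equation}

\medskip\noindent\textbf{Step 3: The hypotheses of Lemma~\ref{lem:mask}.}
Give a uniformly random label to the reference, in a register $L$, and define
\[
\tau_\theta=\frac1K\sum_a\Lambda\cP_{a,\theta_a}(\rho^{\otimes s})\otimes\proj a^L,\qquad\zeta=(\rho^R)^{\otimes s}\otimes\frac{\I^L}K .
\]
This family is affine, and $X_a=K^{-1}\Lambda\cD_a(\sigma)$. Put $Y_a=Kc_J\,y_{S,\mathbf b}\otimes\I^L/K$. By \eqref{eq:low},
\[
\sum_aX_a\otimes Y_a=\sum_{1\le|S|\le\delta s}\Lambda(\Delta_S)\otimes\frac{\I^L}K .
\]
Also $\sum_a\norm{Y_a}\le K^22^ku^{-k}2^{O(\delta s)}=2^{O(h(\delta)s)}$.

First use the fixed weight $\sigma\otimes\zeta$. By \eqref{eq:small}, the operator $F_\theta=\tau_\theta-\Lambda(\rho^{\otimes s})\otimes\I^L/K$ has norm at most $\epsilon_s$. We have
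\[
\Delta_\theta=\Delta_*\otimes\I^L/K+\big(F_\theta-(\Tr_{R^sL}F_\theta)\otimes\zeta\big),
\]
and the last bracket is an orthogonal projection of $F_\theta$. Hence $\norm{\Delta_\theta}\le2^{s/\ell}+\epsilon_s$, and the Schmidt coefficients of $\Delta_\theta$ are at most $1/r+\epsilon_s$. By \eqref{eq:high}, $\norm{E_\theta}\le2\epsilon_s$. Since $E_\theta$ is affine on the unit cube, $\norm{\partial_aE_\theta}\le4\epsilon_s$.

Finally, $\sigma_\theta\ge(1-u)^k\sigma$. By Fact~\ref{f:norm}, passing to the weight $\sigma_\theta$ multiplies all these bounds by at most $1+o(1)$. So for large $s$, Lemma~\ref{lem:mask} applies with
\[
\mu=\frac{1+1/r}2,\qquad\epsilon=8\epsilon_s,\qquad B=2^{c\,h(\delta)s},
\]
where $c>0$ depends only on $\rho$ and $k$.

\medskip\noindent\textbf{Step 4: The protocol.}
Given $n$ copies, let $s$ be the largest multiple of $\ell N$ with $s\lceil B^{10}\rceil\le n$. Form $M=\lfloor n/s\rfloor$ superblocks, and trace out the $O(\log n)$ remaining copies. The bound in Lemma~\ref{lem:mask} tends to zero as $n\to\infty$. The labels are classical, so the trace distance there is an average over label sequences. Fix a sequence $a_1,\ldots,a_M$ that does at least as well as the average. The senders proceed as follows.
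\begin{enumerate}
\item Each sender privately samples $\theta_a$ for the labels that she owns. She applies her factor of $\cP_{a_j,\theta_{a_j}}$ to superblock $j$, for every $j$.
\item She applies $\cS_N$ to each batch.
\item She applies $\cS_M$ to the outputs of the $M$ superblocks.
\end{enumerate}
The density $p$ is a product, and $\theta_a$ enters only its owner's channel. So this is a product of local channels. As in \eqref{eq:factor}, the composition of the last two operations is unchanged if preceded by $\cT_M\circ\Lambda^{\otimes M}$. The error therefore tends to zero.

On one superblock, the Kraus operators of Alice$_i$'s first operation lie in a space of dimension at most $1+|A_i|^{\delta s}$ that does not depend on $\theta$. Averaging over $\theta$ thus costs nothing, and her rate is at most
\[
\delta\log|A_i|+\frac{\log(2N)}{2\ell}+\frac{\log(2M)}{2s}+o(1)\le\frac12\tilde I_2(A:R)+O(h(\delta))+o(1).
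\]
Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\subsection{The Theorem at the von Neumann Rate}

\begin{theorem}\label{thm:vn}
For every state $\rho^{A_1\ldots A_kR}$, the tuple with $Q_i=\frac12I(A:R)_\rho$ for all $i$ lies in $\cQ_\key(\rho)$. It lies in $\cQ(\rho)$ if $\rho$ has a private common part.
\end{theorem}

\begin{proof}
The second claim follows from the first by Lemma~\ref{lem:common}. For the first, assume that $\rho$ is regular and fix $\epsilon\in(0,1/2)$. By Lemma~\ref{lem:weak}, choose $\ell$ and $N$ such that $\log(2N)/\ell\le I(A:R)+2\epsilon$ and the shuffled batch $\tau$ satisfies $D(\tau\|\omega^{\otimes\ell N})\le\epsilon\ell N$. We may take $n$ to be a multiple of $\ell N$. Let $\Lambda$ jointly shuffle every batch. We first decouple with an unlimited key, and then shorten the key.

\medskip\noindent\textbf{An unlimited key.}
Let $K=|A|^2$, and let $\cR_b$ replace one copy of $A$ by $\phi_b$. For a small $u>0$, put
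\[
\tau_\theta=\rho+\frac uK\sum_b\theta_b\big(\cR_b(\rho)-\rho\big)=\sigma_\theta\otimes\rho^R+\Big(1-\frac uK\sum_b\theta_b\Big)\Delta .
\]
Here $X_b=(u/K)(\phi_b-\rho^A)$. With $Y_b=(K/u)y_b$ we get $\sum_bX_b\otimes Y_b=\Delta$, so $E_\theta$ and its derivatives have norm $O(u)$. Since $\sigma_\theta\ge(1-u)\rho^A$, observation (R1) keeps the Schmidt coefficients of $\Delta_\theta$ bounded away from one. Lemma~\ref{lem:mask} with $M=n$ and $B=n^{1/10}$ shows that $\int p\,\cT_n(\tau_\theta^{\otimes n})\,d\theta$ has error $O(u)+o(1)$. We take $u\le\epsilon/(2\ell N\log\Gamma)$.

This state equals $\E_z\mathcal G_z(\rho^{\otimes n})$, where $z$ specifies the replacements made and a permutation of all $n$ copies. Each $\mathcal G_z$ is a local map. At the cost of $o(1)$ in the error, condition $z$ on making at most $2un$ replacements. Then $\mathcal G_z$ has rates at most $2u\log|A_i|$. Put $\chi_z=\Lambda\mathcal G_z(\rho^{\otimes n})$. The state $\E_z\chi_z$ still has error $O(\epsilon)+o(1)$.

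\medskip\noindent\textbf{A short key.}
Apply the permutation specified by $z$ to $R^n$ as well. This fixes $\omega^{\otimes n}$ and turns $\chi_z$ into a tensor product over batches. At most $2un$ batches, which is at most half of them, contain a replaced copy. By (R2), each of these is at most $\Gamma^{\ell N}\omega^{\otimes\ell N}$. The others are copies of $\tau$. By Fact~\ref{f:aep}, there are operators
\[
0\le\tilde\chi_z\le2^{3\epsilon n}\omega^{\otimes n},\qquad\Tr\tilde\chi_z\le1,
\]
with $\norm{\chi_z-\tilde\chi_z}_1=o(1)$ uniformly in $z$. Let $\kappa=\lceil4\epsilon n\rceil$, and draw $2^\kappa$ independent samples $z_j$. Fact~\ref{f:norm} and a variance computation give
\[
\E\Big\|2^{-\kappa}\sum_j\chi_{z_j}-\E_z\chi_z\Big\|_1\le o(1)+\Big(2^{-\kappa}\,\E_z\norm{\tilde\chi_z}^2_{\omega^{\otimes n}}\Big)^{1/2}=o(1).
\]
Fix good samples. On key value $j$, the senders apply $\mathcal G_{z_j}$ and then $\cS_N$ to every batch. By \eqref{eq:factor} the error is $O(\epsilon)+o(1)$. The key rate is $O(\epsilon)$, and every sender's rate is at most $\frac12I(A:R)+O(\epsilon)$.
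\end{proof}

\section{The Rate Region}\label{sec:region}

\subsection{An Entropic Formula}

Theorem~\ref{thm:vn} turns any local encoding, however much it leaks, into one that decouples. This characterises the region.

\begin{theorem}\label{thm:region}
For every state $\rho^{AR}$, the region $\cQ_\key(\rho)$ is the closure of the union, over $m\ge1$ and isometries $A_i^m\to C_iW_i$ acting on $\rho^{\otimes m}$, of the sets
\begin{equation}\label{eq:region}
mQ_i\ge H(C_i)+\frac12I(W_1\ldots W_k:R^m),\qquad i=1,\ldots,k .
\end{equation}
If $\rho$ has a private common part, this is also the unassisted region $\cQ(\rho)$. For every $\rho$, the sets \eqref{eq:region} with $\tilde I_2$ in place of $I$ are contained in $\cQ(\rho)$.
\end{theorem}
\begin{proof}
The achievability statements follow from Lemma~\ref{lem:compose} and Theorems~\ref{thm:renyi} and~\ref{thm:vn}. For the converse, take a keyed protocol with parameter $\epsilon$, and call its key $\mathsf K$. The key is independent of $R^n$, so Fact~\ref{f:afw} gives
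\[
I(W:R^n|\mathsf K)\le I(W:R^n)+H(\mathsf K)\le\epsilon n\log|R|+2+\epsilon n .
\]
Some value of the key satisfies the same bound. The Stinespring isometries for this value have $H(C_i)\le n(Q_i+\epsilon)$. Let $n\to\infty$ and then $\epsilon\to0$. The claim about a private common part is Lemma~\ref{lem:common}.
\end{proof}

\subsection{Matching Outer Bounds}

For a pure state $\psi^{AR}$, Schumacher's converse and Theorem~\ref{thm:vn} give $H(A)\le Q_\Sigma^\key\le kH(A)$. The next lemma explains why the upper bound can be the right one. If short messages from the other senders say little about $R$, then each sender must supply nearly all of $H(A)$ herself.

\begin{lemma}\label{lem:outer}
Let $\psi^{AR}$ be pure and fix $i$. Suppose that $\psi^{A_{-i}R}$ is obtained by a channel $\cM^{F\to R}$ from a purification of $\psi^{A_{-i}}$, whose purifying system $F=F_1\ldots F_g$ is in a product state. Suppose also that some projective measurement on $R$ commutes with $\psi^R$, has outcome entropy at most $\gamma$, and has the following property. The channel $\cM$ followed by the corresponding pinching is a mixture of channels that each read at most one factor of $F$, and any given factor is read with probability at most $\lambda$. Then every point of $\cQ_\key(\psi)$ satisfies
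\[
Q_i\ge H(A)-\frac\gamma2-\lambda\sum_{j\ne i}Q_j .
\]
\end{lemma}
\begin{proof}
It suffices to consider a point satisfying \eqref{eq:region}. Put $U=C_{-i}$. Purity gives $I(C:R^m)+I(W:R^m)=2mH(A)$. Since $2H(C_i)\ge I(C_i:R^m|U)$, we obtain
\[
2mQ_i\ge2mH(A)-I(U:R^m).
\]
Pinching every copy of $R$ leaves $H(R^m)$ unchanged and raises $H(UR^m)$ by at most $m\gamma$. Number the $mg$ factors of $F^m$, and let $T$ be the random set of factors that are read. Revealing which channels of the mixture were used gives
\[
I(U:R^m)\le m\gamma+\E_T\,I(U:F_T).
\]
The factors are independent, so $I(U:F_T)\le\sum_{j\in T}I(UF_{<j}:F_j)$. The same sum over all $j$ equals $I(U:F^m)$. Hence
\[
\E_T\,I(U:F_T)\le\lambda I(U:F^m)\le2\lambda H(U)\le2\lambda m\sum_{j\ne i}Q_j. \qedhere
\]
\end{proof}

If the hypothesis holds for every $i$, then summing gives
\begin{equation}\label{eq:sum}
Q_\Sigma^\key\ge\frac{k\,(H(A)-\gamma/2)}{1+(k-1)\lambda}.
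\end{equation}

\begin{theorem}\label{thm:tight}
Let $k\ge2$.
\begin{enumerate}
\item \textbf{Subspaces.} For every integer $t\ge1$ there is a pure state $\psi^{AR}$ with $\psi^A$ maximally mixed on a $2^t$-dimensional subspace, $H(A_i)=2^t$ for all $i$, and
\[
k\Big(t-\frac12\log t-k\Big)\le Q_\Sigma^\key\le Q_\Sigma\le kt .
\]
\item \textbf{Nearly pure sources.} Let $\psi^{AR}$ purify $(1-p)\phi+p\xi$, where $\phi$ is pure and $\xi$ is a state orthogonal to it. Suppose that $\Tr_{A_i}\xi\le L\Tr_{A_i}\phi$ for all $i$. Then, as $p\to0$,
\[
Q_\Sigma^\key=kH(A)\Big(1-O_{k,L}\big((\log p^{-1})^{-1/2}\big)\Big).
\]
\item \textbf{Degraded sources.} Let $\rho=\sum_xP(x)\proj x^{A_1}\otimes\rho_x^{A_2}\otimes\cdots\otimes\rho_x^{A_k}\otimes\rho_x^R$. Suppose that for each $i\ge2$ some channel maps $\rho_x^{A_i}$ to $\rho_x^R$ for all $x$. Then $Q_\Sigma^\key=\frac k2I(A:R)$.
\end{enumerate}
\end{theorem}

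\begin{proof}
The upper bounds are Theorems~\ref{thm:renyi} and~\ref{thm:vn}. We prove the lower bounds.

\emph{Part 1.} Let $D=2^t$ and
\[
\ket\psi=2^{-D/2}\sum_{x\in\{0,1\}^D}\ket x^{A_1}\cdots\ket x^{A_k}\ket{\varphi_x}^R,\qquad\ket{\varphi_x}=D^{-1/2}\sum_{j=1}^D(-1)^{x_j}\ket j .
\]
This describes $D$ GHZ states with one phase error at a uniformly random position, and $\psi^R$ is maximally mixed. A copy $F$ of $x$ purifies $A_{-i}$. The channel $\cM$ measures $x$ and prepares $\varphi_x$.

Let $g$ be a power of two with $t\le g<2t$. Divide the $D$ positions into $g$ equal parts, and divide $F$ accordingly. The measurement on $R$ asks which part contains $j$. Its outcome is uniform for every $x$, and the resulting state depends only on the bits of $x$ in that part. So \eqref{eq:sum} holds with $\gamma=\log g$ and $\lambda=1/g$. Its right-hand side is at least $k\big(t-\frac12\log(2t)-(k-1)\big)$.

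\emph{Part 2.} Let $F$ be a minimal purification of $A_{-i}$, and let $\cM^{F\to R}$ be the induced channel. Let $\ket0^R$ be the Schmidt vector paired with $\phi$. Necessarily $L\ge1$, and the hypothesis gives
\[
\langle0|\psi^{A_{-i}R}\ket0=(1-p)\Tr_{A_i}\phi\ge(1-Lp)\,\psi^{A_{-i}} .
\]
Equivalently, $\cM^\dagger(\proj0)\ge(1-Lp)\I^F$.

Put $\lambda=(\log p^{-1})^{-1/2}$ and $D=\lfloor\lambda/(Lp)\rfloor$. On $R^D$, measure the projector $\proj0^{\otimes D}$ against its complement. The first outcome has probability at least $1-\lambda$ on every input of $\cM^{\otimes D}$, and it leaves a fixed state. So the pinched channel is a mixture of a constant channel, with weight $1-\lambda$, and another channel.

Apply \eqref{eq:sum} to $\psi^{\otimes D}$, with $g=1$ and $\gamma=1$. Achievable rates for $\psi$, multiplied by $D$, are achievable for $\psi^{\otimes D}$. Hence
\[
Q_\Sigma^\key\ge\frac{k\,(H(A)-1/(2D))}{1+(k-1)\lambda}.
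\]
Since $H(A)\ge p\log p^{-1}$, we have $1/D=O(L\lambda H(A))$, and the claim follows.

\emph{Part 3.} Take a point satisfying \eqref{eq:region}, and write $\iota=I(W:R^m)$. Tracing out $C_i$ lowers the total correlation among the $k$ senders and the reference by at most $2H(C_i)$. Therefore
\[
2\sum_iH(C_i)\ge m\Big[I(A:R)+\sum_{i\ge2}I(A_{<i}:A_i)\Big]-\iota-\sum_{i\ge2}I(W_{<i}:W_i).
\]
The degrading channel gives $I(C_{<i}:A_i^m|W_{<i})\ge I(C_{<i}:R^m|W_{<i})$. By the chain rule,
\[
I(W_{<i}:W_i)\le I(W_{<i}:A_i^m)\le mI(A_{<i}:A_i)-mI(A_{<i}:R)+\iota .
\]
For $i\ge2$ we have $I(A_{<i}:R)=I(A:R)$. Combining these bounds yields
\[
2m\sum_iQ_i\ge2\sum_iH(C_i)+k\iota\ge kmI(A:R). \qedhere
\]
\end{proof}

In part 1, independent Haar unitaries use $\frac12(k2^t+t)$ qubits by \eqref{eq:haar}. This is exponentially more than the optimum.

For $k=2$ and $|A_1|=|A_2|$, the hypothesis of part 2 holds with a uniform $L$ near any pure state of full Schmidt rank. For every $k$, it also holds with $L=1$ for a GHZ state that suffers a phase flip with probability $p<1/2$. That source has a private common part, since $H(X|R)=1-h(p)$. Its optimal \emph{unassisted} sum rate is therefore $(k-o(1))h(p)$ as $p\to0$.

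\section{Mutual Independence}\label{sec:ind}

Let $\psi^{A_1A_2R}$ purify $\rho^{A_1A_2}$. The mutual independence $I_{\rm ind}(\rho)$ is the supremum of $\liminf_n\frac1{2n}I(W_1:W_2)$ over sequences of local maps with vanishing error and at most exponentially large outputs \cite{HOW}. No key is allowed. Conjecture 4 of \cite{HOW} would imply that $I_{\rm ind}$ vanishes on all states of full rank.

\begin{theorem}\label{thm:ind}
Let $f$ on $A_1$ and $g$ on $A_2$ be observables with mean zero and variance one in $\rho$. Put
\[
c=\Tr[\rho\,(f\otimes g)],\qquad\alpha=\max\big\{\Tr[\sqrt\rho\,f\sqrt\rho\,f],\ \Tr[\sqrt\rho\,g\sqrt\rho\,g]\big\}.
\]
If $\alpha<c^2<1$, then $I_{\rm ind}(\rho)>0$.
\end{theorem}

\begin{proof}
Suppose that local measurements on finitely many copies have outcomes $U,V$, and let $\bar R$ be the reference of those copies. Apply Theorem~\ref{thm:renyi} to the state on $UV\bar R$. Each discarded qubit lowers the senders' mutual information by at most two. So it suffices to find measurements with $I(U:V)>2\tilde I_2(UV:\bar R)$.

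On each of $m$ groups of $d$ copies, measure $f^{\otimes d}$ and $g^{\otimes d}$. Let $a$ and $b$ be the two sums of outcomes divided by $\sqrt m$, and let $U,V\in\{\pm1\}$ be their signs, breaking ties in a fixed way. If $\Pi_w$ is the projector for the outcome $w=(U,V)$ and $\varrho=\rho^{\otimes dm}$, then
\[
2^{\tilde I_2(UV:\bar R)}=\sum_w\frac{\Tr[\sqrt\varrho\,\Pi_w\sqrt\varrho\,\Pi_w]}{\Tr[\varrho\,\Pi_w]}.
\]
Now also perform the transposed measurements on the other half of the canonical purification, obtaining $a',b'$. The numerator above is the probability that both halves give the sign pattern $w$.

By the classical central limit theorem, $(a,b,a',b')$ tends to a centred Gaussian vector as $m\to\infty$. Its variances are one, and $\E[ab]=\E[a'b']=c^d$. By the Cauchy--Schwarz inequality, the covariances between $(a,b)$ and $(a',b')$ are at most $\alpha^d$ in absolute value. For large $d$ the covariance matrix is close to the identity, so the two pairs are within $O(\alpha^d)$ of being independent in total variation. In the limit, therefore, $\tilde I_2(UV:\bar R)=O(\alpha^d)$.

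In the same limit $\E[UV]=\frac2\pi\arcsin(c^d)$, so Pinsker's inequality gives $I(U:V)=\Omega(c^{2d})$. Choose $d$ large, and then $m$ large.
\end{proof}

\begin{corollary}
\begin{enumerate}
\item Every two-qubit isotropic state of fidelity $0.82\le F<1$ has positive mutual independence, and so do all states in a neighbourhood of it. Hence Conjecture 4 of {\rm\cite{HOW}} is false.
\item There are states with $I_{\rm ind}(\rho)=I_{\rm ind}(\rho')=0$ and $I_{\rm ind}(\rho\otimes\rho')>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, let $f$ and $g$ be the Pauli operator $Z$, and put $p=(1-F)/3\le0.06$. Then $c^2=(1-4p)^2\ge0.5776$, while $\alpha=2\sqrt{p(1-3p)}+2p<0.564$. The strict inequalities persist for nearby states after centring and normalising $f$ and $g$.

For the second part, let $\rho$ be an EPR pair whose $A_2$ half is erased with probability $1/2$. Let $\rho'$ be the same state with the senders exchanged. For $\rho$, the states of $A_1A_2$ and $A_1R$ are isomorphic. So every protocol satisfies
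\[
I(W_1:W_2)\le I(W_1:A_2^n)=I(W_1:R^n)=o(n),
\]
and both mutual independences vanish.

Let $G$ equal $\sqrt2Z$ on the unerased qubit and zero on the erasure symbol. It has mean zero and variance one. Moreover $\Tr[\rho(Z\otimes G)]=1/\sqrt2$ and $\Tr[\sqrt\rho\,G\sqrt\rho\,G]=0$. For $\rho\otimes\rho'$, take $f=Z\otimes G$ and $g=G\otimes Z$. Then $c=1/2$ and $\alpha=0$.
\end{proof}

By \cite[Theorem 7]{HOW}, the second part has an operational meaning when each sender shares free entanglement with Charlie. The Haar sum rate \eqref{eq:haar} is optimal for each of the two sources separately, but not when they are compressed together.

\section{Conclusion and Open Problems}\label{sec:end}

Non-communicating senders can decouple from a reference at a rate that depends only on their joint correlation with it. Without assistance we reach a R\'enyi $2$ rate, which for some subspaces is optimal to leading order. With a key of vanishing rate or a private common part, we reach the von Neumann rate and obtain a regularised formula for the whole region.

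The main remaining question is whether $\cQ=\cQ_\key$ for every source. A shuffle of exponentially many blocks typically contains some atypical ones, and our proof uses the key to hide them. We do not know how to do this at the von Neumann rate with independent local randomness. A strict inclusion would mean that a resource of zero rate changes the rate region of a memoryless problem. It would also be useful to shorten our protocols, whose block lengths are very large.

\end{document}
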